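# Five Demonstrations Teach Any Nesting of Bounded Eventually and Always

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher can convey a temporal logic formula by showing labeled trajectories. We ask how the number of demonstrations grows when the operators $F_{\le\tau}$ and $G_{\le\tau}$ are nested, so that each new level adds an unknown time bound. We show that it stops growing at five. For threshold, disjoint or independent predicates, five demonstrations identify any nested formula among all nested formulas of time horizon at most $H$, whatever the depth, the time bounds and the learner's preferences. Five are necessary already at depth three. The demonstrations are computed with a number of arithmetic operations linear in the depth. Under the best global preference, the exact number for threshold predicates is three, and positive demonstrations attain it. Finally, we classify all operator fragments of the logic over two or more independent predicates. Each fragment needs either boundedly many demonstrations for every learner, or $2^{\Theta(H)}$ for every learner.

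## 1 Introduction

In machine teaching, a teacher who knows a target hypothesis picks the examples from which a learner must recover it [1]. Xu, Chen and Topcu [2] brought this problem to task specifications written in parametric linear temporal logic. They measure a teacher by the accumulated number (AN) and the accumulated length (AL) of its demonstrations. Their algorithm TLIP solves one integer program per demonstration and, for global preferences, is within a logarithmic factor of the optimal cost. This guarantee does not say how large the optimal cost is.

The experiments in [2] use formulas with one temporal operator, such as $F_{\le i}(s\le v)$. Specifications often nest these operators. The formula $G_{\le a}F_{\le b}\pi$ asks for recurrent visits, and $G_{\le a}F_{\le b}G_{\le c}\pi$ asks for recurrent visits of a minimum duration. This suggests a question: *how many more demonstrations does each level of nesting cost?*

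One might expect at least one demonstration per time bound, as for the sides of a box. Moreover, the nesting hierarchy does not collapse: over a single predicate there are $2^{\Theta(\sqrt H)}$ inequivalent nested formulas of horizon at most $H$. We prove that the cost is nevertheless bounded, and we find its exact value.

- **Arbitrary preferences.** Five demonstrations suffice, even if the learner knows neither the depth, the operators, the time bounds nor the predicate (Theorem 2). This requires a mild condition on the predicates, which holds in all examples of [2]. A learner with uniform preference can need all five. For such a learner, the total length of the five is within a factor of 10 of the optimum (Theorem 3).
- **The best global preference.** For threshold predicates, three positive demonstrations suffice under a suitable global preference. No global preference achieves two, even with negative demonstrations (Theorem 4).
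- **Boolean connectives.** Over independent predicates, the cost is bounded exactly for the operator sets contained in $\{F,G,\neg\}$, $\{F,\vee\}$, $\{G,\wedge\}$ or $\{\neg,\wedge,\vee\}$. For every other operator set it is exponential in $H$, under every preference (Theorem 5).

The main tool is a trajectory that behaves like a row of dominoes. A nested formula fills short gaps and erases short blocks of a signal in a certain order. On our trajectory, erasing a block too early causes the next block to be erased too, and the error travels to the time at which the formula is read. One label therefore checks arbitrarily many time bounds.

**Related Work**

For a learner with uniform preference, the AN complexity is the teaching dimension [1]. Its minimum over global preferences is the preference-based teaching dimension [3]. Local preferences were studied in [4].

The closest results concern unique characterizations of temporal formulas by examples. Fortin et al. [5] construct polynomial-size characterizations of several classes of path-shaped queries, with a number of examples that grows with the query. They also show that queries built from conjunction and strict eventually have no polynomial characterizations in general. Ten Cate, Fisman, Ohayon and Sestic [6] determine which operator fragments of LTL have finite characterizations by finite words. The form of our Theorem 5 follows their classification. Neither paper treats operators with time bounds. We know of no earlier bound for such operators that is independent of the nesting depth.

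The view of temporal operators as filters appears in [7]. In mathematical morphology, $F_{\le\tau}$ and $G_{\le\tau}$ are a dilation and an erosion. The filters in §3.2 are one-dimensional alternating sequential filters [8], also studied as sieves [9] and LULU smoothers [10]. Borgwardt and Kovtunova [11] decide subsumption between combinations of related temporal operators. We claim no novelty for the filter identities behind Theorem 1. Our contribution is the teaching construction and the matching lower bounds.

## 2 Parametric Linear Temporal Logic

We use the bounded $(F,G)$-fragment of [2]. Let $S$ be a finite set of states and $\mathcal{AP}$ a set of atomic predicates, each identified with the subset of $S$ on which it holds. Formulas are generated by

$$\phi ::= \pi \mid \neg\phi \mid \phi\wedge\phi \mid \phi\vee\phi \mid F_{\le\tau}\phi \mid G_{\le\tau}\phi \qquad (\pi\in\mathcal{AP},\ \tau\in\{0,1,2,\dots\}).$$

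The formula $F_{\le\tau}\phi$ holds at time $t$ if $\phi$ holds at some time in $[t,t+\tau]$, and $G_{\le\tau}\phi$ holds if $\phi$ holds at all these times. All intervals are intervals of integers. A formula is evaluated at time $0$ unless stated otherwise. Two formulas are *equivalent* if they agree on all infinite trajectories.

A finite trajectory $\rho=s_0\cdots s_{L-1}$ is read in two views. At times $t\ge L$, every atomic predicate is false in the *strong* view and true in the *weak* view. The formula $\neg\phi$ holds in one view if $\phi$ fails in the other. The remaining operators keep their meaning within each view. By induction on the formula, strong satisfaction persists when a trajectory is extended.

The *horizon* of a formula is the largest sum of time bounds along a branch of its syntax tree. If the horizon is at most $H$ and $L\ge H+1$, both views give the ordinary truth value, which depends only on $s_0,\dots,s_H$.

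A *literal* is an atomic predicate or its negation. Throughout, $\Pi$ is a nonempty set of literals that denote distinct, nonempty, proper subsets of $S$.

**Definition 1.** A *nested formula* of depth $d\ge0$ over $\Pi$ has the form

$$Q^d_{\le\tau_d}\cdots Q^2_{\le\tau_2}Q^1_{\le\tau_1}\pi,\qquad Q^i\in\{F,G\},\ \pi\in\Pi .$$

The set $\mathcal N_H(\Pi)$ contains one representative of each equivalence class of nested formulas of horizon at most $H$.

Negations can be pushed inward, so every formula without binary connectives is equivalent to a nested formula.

**Definition 2.** A literal $\pi\in\Pi$ is *isolated* if there are states $s^+\in\pi$ and $s^-\notin\pi$ such that no other literal in $\Pi$ contains $s^+$ and omits $s^-$.

Every literal is isolated in each of the following cases:

- $\Pi$ consists of thresholds $s\le v$ on an interval of integers, possibly with their negations. Take the two states on either side of the threshold.
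- $\Pi$ consists of pairwise disjoint predicates, such as the card suits or cell colors in [2].
- The predicates are *independent*, meaning $S=2^{\mathcal{AP}}$. Take two states that differ only in the relevant predicate.

## 3 Teaching Nested Formulas

### 3.1 Teaching Model

We follow [2]. Let $\Phi$ be a finite set of pairwise inequivalent formulas, and let $\phi^*\in\Phi$ be the target. A *positive demonstration* is a finite trajectory that strongly satisfies $\phi^*$. It *eliminates* every $\phi$ whose negation it strongly satisfies. A *negative demonstration* strongly satisfies $\neg\phi^*$ and eliminates every $\phi$ that it strongly satisfies. The hypotheses not yet eliminated form the *version space*.

The learner has a preference function $\sigma:\Phi\times\Phi\to\mathbb R_{>0}$. After each demonstration, it moves from its current hypothesis $\phi$ to a minimizer of $\sigma(\cdot\,;\phi)$ in the version space. Ties are broken adversarially, and teaching ends when the learner reaches $\phi^*$. The preference is *global* if it ignores its second argument, and *uniform* if it is constant.

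**Definition 3.** $\mathrm{AN}(\phi^*;\Phi,\sigma)$ is the least number of demonstrations with which an adaptive teacher can force the learner to $\phi^*$ from the worst initial hypothesis. $\mathrm{AL}(\phi^*;\Phi,\sigma)$ is defined likewise for the total length. We write $\mathrm{AN}(\Phi,\sigma)$ for the maximum over targets, and we omit $\sigma$ when it is uniform.

A set of demonstrations that eliminates all of $\Phi\setminus\{\phi^*\}$ works for every $\sigma$, and the teacher need not observe the learner.

### 3.2 A Normal Form

A *signal* is a map $x:\mathbb Z\to\{0,1\}$, and $\mathbf 1_I$ is the indicator signal of $I$. A nested formula *accepts* $x$ if it is true when its literal has the value $x(t)$ at each time $t\ge0$. Negative times do not affect acceptance and are included only to avoid boundary cases.

A *block* is a finite maximal interval of ones, and a *gap* is a finite maximal interval of zeros. The *length* of an interval is its number of points. The *closing* $\mathsf C_a$ fills all gaps of length at most $a$. The *opening* $\mathsf O_b$ erases all blocks of length at most $b$.

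**Definition 4.** Expand a nested formula into unit operators $F_{\le1}$ and $G_{\le1}$. Read them from the inside out as a walk on $\mathbb Z$ that starts at $0$, moves up for $F$ and moves down for $G$. Let $f$ and $g$ be the numbers of up and down steps. Write the letter $c$ whenever the walk reaches a new maximum, and the letter $o$ whenever it reaches a new minimum. The resulting word $r$ is the *record word*, and $(f,g,r)$ is the *signature* of the formula.

We write $A$ and $B$ for the numbers of letters $c$ and $o$ in $r$. The walk has range $[-B,A]$, so

$$-B\le f-g\le A. \tag{1}$$

The word $r$ defines a filter $M_r$. Read $r$ from left to right, and apply $\mathsf C_a$ at the $a$-th letter $c$ and $\mathsf O_b$ at the $b$-th letter $o$. For example, $M_{cocco}$ applies $\mathsf C_1,\mathsf O_1,\mathsf C_2,\mathsf C_3,\mathsf O_2$ in this order.

**Theorem 1.** *A nested formula with signature $(f,g,r)$ accepts $x$ if and only if $W_{f,g}(M_rx)=1$, where*

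$$W_{f,g}(y)=\begin{cases}\max_{t\in[g,f]}y(t)&\text{if } f\ge g,\\ \min_{t\in[f,g]}y(t)&\text{if } f\le g.\end{cases}$$

We call the interval between $f$ and $g$ the *window*.

### 3.3 Teaching with Five Demonstrations

The teacher must convey four integers $f,g,A,B$ and the order of the letters in $r$. The following signal conveys the order.

**Definition 5.** A *corner* of $r$ is a pair $(a,b)$ such that $M_r$ applies $\mathsf O_b$ immediately after $\mathsf C_a$. List the corners in order as $(a_1,b_1),\dots,(a_m,b_m)$. Both coordinates increase strictly. The *domino signal* is

$$K_{r,e}=\cdots111\;0^{a_1}1^{b_1}\,0^{a_2}1^{b_2}\cdots0^{a_m}1^{b_m}\;000\cdots,$$

placed so that its last one is at time $e$. If $m=0$, it is $\mathbf 1_{(-\infty,e]}$.

Let $\bar r$ denote $r$ with $c$ and $o$ exchanged.

**Algorithm 1.** The input is a nested target with literal $\pi$ and a horizon bound $H$.

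1. Compute the signature $(f,g,r)$ of the target and the counts $A,B$.
2. Form the following signals.

| Positive | Negative |
|---|---|
| $x_1=\mathbf 1_{[f,f+B]}$ | $x_2=1-\mathbf 1_{[g,g+A]}$ |
| $x_3=K_{r,g}$ | $x_4=1-K_{\bar r,f}$ |
| $x_5^+=1-\mathbf 1_{[g,g+A-1]}$ | $x_5^-=\mathbf 1_{[f,f+B-1]}$ |

3. Keep $x_1,\dots,x_4$. Also keep $x_5^-$ if $r$ ends in $o$, and $x_5^+$ otherwise.
4. Choose $s^+\in\pi$ and $s^-\notin\pi$, as in Definition 2 if $\pi$ is isolated.
5. Restrict the five signals to $[0,H]$, replace $1$ by $s^+$ and $0$ by $s^-$, and output the trajectories with their labels.

Each of the $d$ temporal operators contributes at most one run of equal letters to $r$. With run-length encoding, the five signals are therefore computed in $O(d+1)$ arithmetic operations.

**Theorem 2.** *Let $\phi^*\in\Phi\subseteq\mathcal N_H(\Pi)$, and suppose that the literal of $\phi^*$ is isolated. Then Algorithm 1 outputs five demonstrations that eliminate every other hypothesis. Hence, for every $\sigma$,*

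$$\mathrm{AN}(\phi^*;\Phi,\sigma)\le5,\qquad \mathrm{AL}(\phi^*;\Phi,\sigma)\le5(H+1).$$

*Without the isolation assumption, $|S|+3$ demonstrations suffice.*

The five signals do not depend on $H$. Read as infinite trajectories, they uniquely characterize the target among nested formulas of all horizons, in the sense of [5, 6].

Theorem 2 also holds when the next operator and the interval operators $F_{[a,b]}$ and $G_{[a,b]}$ are allowed. These contribute only time shifts, which commute with the other operators. Adding the total shift to both $f$ and $g$ preserves (1) and Theorem 1, so the proof applies unchanged.

**Corollary 1.** *Two nested formulas over $\Pi$ are equivalent if and only if they have the same literal and the same signature. Moreover, $|\mathcal N_H(\Pi)|=|\Pi|\cdot2^{\Theta(\sqrt H)}$.*

On this class, with fixed $\Pi$ and uniform preference, the first integer program of TLIP has $2^{\Theta(\sqrt H)}$ variables, and the approximation factor proved in [2] is $\Theta(\sqrt H)$. The next theorem shows that Algorithm 1 has the optimal worst-case AN cost, and is within a factor of 10 of the optimal AL cost for each target.

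**Theorem 3.** *Let the preference be uniform.*

*(a) If $H\ge7$, the target $G_{\le1}F_{\le2}G_{\le3}\pi$ needs five demonstrations, even among the formulas of horizon at most $H$ of the form $G_{\le\tau_3}F_{\le\tau_2}G_{\le\tau_1}\pi$. Thus $\mathrm{AN}(\mathcal N_H(\Pi))=5$ when all literals are isolated.*

*(b) If $H\ge2$, every target has $\mathrm{AL}(\phi^*;\mathcal N_H(\Pi))\ge(H+1)/2$.*

### 3.4 Teaching with Positive Demonstrations Only

A suitable preference can take over the work of the negative demonstrations. Suppose that the literals in $\Pi$ are totally ordered by inclusion, as thresholds are. Let $\sigma_{\mathrm{lex}}$ be the global preference that ranks formulas by the following criteria, in order:

1. a smaller literal;
2. a smaller value of $f-g$;
3. a larger $B$;
4. a smaller $A$;
5. the letter $c$ at the last position where the record words differ.

Remaining ties are broken arbitrarily.

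**Theorem 4.**

*(a) If $\Pi$ is totally ordered by inclusion, every target in $\mathcal N_H(\Pi)$ can be taught with three positive demonstrations under $\sigma_{\mathrm{lex}}$.*

*(b) For every $\Pi$, every $H\ge20$ and every global preference $\sigma$, we have $\mathrm{AN}(\mathcal N_H(\Pi),\sigma)\ge3$.*

For $H\ge20$, the preference-based teaching dimension of nested threshold formulas is therefore exactly three.

## 4 Teaching Formulas with Boolean Connectives

A single conjunction can already make the cost unbounded. Consider the formulas $G_{\le a}\neg\pi\wedge F_{\le b}\pi$ with $a,b\le H$. The $H$ instances with $b=a+1$ are satisfiable, and no two have a common model. Teaching an unsatisfiable instance under uniform preference therefore takes at least $H$ demonstrations.

When connectives may be used freely, only two growth rates occur. For $\Omega\subseteq\{F,G,\neg,\wedge,\vee\}$, let $\Phi_H(\Omega)$ contain one representative of each equivalence class of formulas of horizon at most $H$ built from $\mathcal{AP}$ with operators in $\Omega$.

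**Theorem 5.** *Let $S=2^{\mathcal{AP}}$ with $|\mathcal{AP}|\ge2$, and let $\sigma$ be any preference function, global or not.*

*(a) If $\Omega$ is contained in $\{F,G,\neg\}$, $\{F,\vee\}$, $\{G,\wedge\}$ or $\{\neg,\wedge,\vee\}$, then*

$$\mathrm{AN}(\Phi_H(\Omega),\sigma)\le\max\{5,|S|\}.$$

*(b) For every other $\Omega$,*

$$\frac{2^{\lfloor H/12\rfloor}-1}{(H+2)\,|\mathcal{AP}|}\ \le\ \mathrm{AN}(\Phi_H(\Omega),\sigma)\ \le\ |S|^{H+1}.$$

Thus neither preferences nor adaptivity can move a fragment across the boundary. The theorem measures cost against the horizon, and the hard targets in (b) may be long formulas.

## 5 A Worked Example

Take $H=14$ and

$$\phi^*=F_{\le2}G_{\le5}F_{\le4}G_{\le2}F_{\le1}\pi .$$

The walk goes $0\to1\to-1\to3\to-2\to0$. Hence the signature is $(7,7,cocco)$, with $A=3$, $B=2$ and corners $(1,1)$ and $(3,2)$. Algorithm 1 gives the following demonstrations.

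| Signal | Values at times $0,\dots,14$ | Label |
|---|---|---|
| $x_1$ | `000000011100000` | positive |
| $x_2$ | `111111100001111` | negative |
| $x_3$ | `101000110000000` | positive |
| $x_4$ | `000001001111111` | negative |
| $x_5^-$ | `000000011000000` | negative |

The rival $G_{\le1}F_{\le3}G_{\le5}F_{\le4}G_{\le1}\pi$ has signature $(7,7,occco)$. Its filter differs from the target's only in the order of the first two steps.

On $x_3$, the target first fills the gap at time $1$, which protects the one at time $2$. It then fills the gap $[3,5]$, which protects the block $[6,7]$, and it accepts. The rival first erases the one at time $2$. The resulting gap $[1,5]$ is too long to fill, so the block $[6,7]$ is erased as well, and the rival rejects.

## 6 Conclusion

Nested bounded formulas have teaching dimension five and, for thresholds, preference-based teaching dimension three. Neither number grows with the depth or the time bounds. Over independent predicates, allowing either binary connective makes the cost exponential in the horizon.

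The examples in §4 use the same predicate more than once. We leave open whether formulas in which each independent predicate occurs only once can be taught with a number of demonstrations that does not depend on their time bounds.

## APPENDIX: Theoretical Proofs

We repeatedly use *duality*. Complementing signals exchanges $F$ with $G$, closings with openings, and acceptance with rejection. It replaces the signature $(f,g,r)$ by $(g,f,\bar r)$, and it exchanges the two columns of the table in Algorithm 1.

### Proof of Theorem 1

**Lemma 1.**

*(i) An interval of more than $a$ zeros stays zero under all openings and under $\mathsf C_1,\dots,\mathsf C_a$. Dually, an interval of more than $b$ ones stays one under all closings and under $\mathsf O_1,\dots,\mathsf O_b$. Constant half-lines never change.*

*(ii) If a closing or an opening changes the value at $t$, then its output is constant on $\{t-1,t,t+1\}$.*

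*(iii) The signal $M_rx$ has no gap of length at most $A$ and no block of length at most $B$.*

*Proof.* Parts (i) and (ii) follow from the definitions. For (iii), the output of $\mathsf C_a$ has no gap of length at most $a$. Each block of that output contains a block of the input, so a lower bound on block lengths is preserved. The dual statements hold for $\mathsf O_b$, and induction on the length of $r$ finishes the proof. ∎

Define operators on signals by

$$(\mathsf Fx)(t)=\max\{x(t),x(t+1)\},\quad(\mathsf Gx)(t)=\min\{x(t),x(t+1)\},\quad(\mathsf Xx)(t)=x(t+1).$$

The shift $\mathsf X$ commutes with $\mathsf F$ and $\mathsf G$. Put $\mathsf W_{f,g}=\mathsf X^g\mathsf F^{f-g}$ if $f\ge g$, and $\mathsf W_{f,g}=\mathsf X^f\mathsf G^{g-f}$ if $f\le g$. Then $(\mathsf W_{f,g}y)(0)=W_{f,g}(y)$.

We show by induction that a composition of unit operators with signature $(f,g,r)$ equals $\mathsf W_{f,g}M_r$. This holds for the empty composition. By duality, it suffices to consider applying one more $\mathsf F$. Let $y=M_rx$. By (1), there are three cases.

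*Case $0\le f-g<A$.* There is no new record, and $\mathsf F\mathsf W_{f,g}=\mathsf W_{f+1,g}$.

*Case $f-g=A$.* The record word becomes $rc$. We have $(\mathsf F^{A+1}y)(t)=0$ exactly when $y$ vanishes on the $A+2$ points of $[t,t+A+1]$. By Lemma 1(i), and since closings create no zeros, $\mathsf F^{A+1}=\mathsf F^{A+1}\mathsf C_{A+1}$. Hence

$$\mathsf F\mathsf W_{f,g}y=\mathsf X^g\mathsf F^{A+1}\mathsf C_{A+1}y=\mathsf W_{f+1,g}M_{rc}x .$$

*Case $f-g=-k$ with $1\le k\le B$.* There is no new record. We have $(\mathsf F\mathsf G^ky)(t)=1$ exactly when $y$ is one on $[t,t+k]$ or on $[t+1,t+k+1]$. By Lemma 1(iii), $y$ has no block of length $k$. So the condition holds exactly when $y$ is one on $[t+1,t+k]$. Thus $\mathsf F\mathsf G^ky=\mathsf X\mathsf G^{k-1}y$, which gives $\mathsf F\mathsf W_{f,g}y=\mathsf W_{f+1,g}y$. ∎

### Proof of Theorem 2

Primed symbols refer to a second nested formula $\phi'$ with signature $(f',g',r')$ and counts $A',B'$.

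**Lemma 2 (domino lemma).** *We have $M_rK_{r,e}=\mathbf 1_{(-\infty,e]}$. In contrast, $M_{r'}K_{r,e}$ vanishes on $[e,\infty)$ in each of the following cases:*

*(I) $A'=A$, $B'=B$, and $r=\alpha\,o\,\beta$ and $r'=\alpha'c\,\beta$ for some words $\alpha,\alpha',\beta$;*

*(II) $A'<A$, $B'=B$, and $r$ ends in $o$.*

*Proof.* Let $Z_j$ and $I_j$ be the time intervals occupied by $0^{a_j}$ and $1^{b_j}$ in $K_{r,e}$. Let $I_0$ be the initial half-line of ones and $Z_{m+1}=[e+1,\infty)$. Neither half-line ever changes. We use Lemma 1(i) throughout.

*The filter $M_r$.* We claim that just after $\mathsf C_{a_j}$, the signal is one up to the right end of $I_j$. Just before that step, it is one up to the right end of $I_{j-1}$, by induction. It is also one on $I_j$, because only openings of index less than $b_j$ have been applied. So every zero in $Z_j$ lies in a gap of length at most $a_j$, and $\mathsf C_{a_j}$ fills it. Taking $j=m$ proves the first assertion, which is trivial if $m=0$.

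*Case (I).* The words $\alpha o$ and $\alpha'c$ have the same numbers of letters $c$ and $o$, say $a\ge1$ and $b$. The last $c$ in $\alpha o$ is followed immediately by an $o$. Hence $r$ has a corner $(a_i,b_i)$ with $a_i=a$ and $b_i\le b$. Every later corner lies within $\beta$, which denotes the same sequence of steps in $M_r$ and $M_{r'}$. The filter $M_{r'}$ therefore has two properties:

- before $\mathsf O_{b_i}$, it applies only closings of index less than $a_i$;
- before $\mathsf O_{b_j}$, for $j>i$, it applies only closings of index at most $a_j$.

We prove by induction on $j=i,\dots,m$ that, in the run of $M_{r'}$, the signal vanishes on $I_j\cup Z_{j+1}$ just after $\mathsf O_{b_j}$.

The interval $Z_{j+1}$ has more than $a_j$ points, so it is still zero when $\mathsf O_{b_j}$ is applied. The interval $Z_j$ is also zero at that moment. For $j=i$, this holds because $Z_i$ has $a_i$ points and only smaller closings have been applied. For $j>i$, the interval $I_{j-1}\cup Z_j$ was zero just after the earlier step $\mathsf O_{b_{j-1}}$. It has more than $a_j$ points, so it has stayed zero. Thus every one in $I_j$ lies in a block of length at most $b_j$, and $\mathsf O_{b_j}$ erases it.

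For $j=m$ we obtain a half-line of zeros that contains $[e,\infty)$, and this half-line never changes again.

*Case (II).* Since $A\ge1$ and $r$ ends in $o$, we have $m\ge1$ and $a_m=A>A'$. So $Z_m$ stays zero throughout $M_{r'}$. Since $b_m\le B=B'$, the filter applies $\mathsf O_{b_m}$. After that step the signal vanishes on the half-line $I_m\cup Z_{m+1}$. ∎

**Lemma 3.** *A nested formula with signature $(f,g,r)$ accepts $x_1,x_3,x_5^+$ and rejects $x_2,x_4,x_5^-$. Moreover:*

*(i) If $\phi'$ accepts $x_1$, then $f'\ge f$ and $B'\le B$.*

*(ii) If $\phi'$ accepts $x_3$, then $g'\le g$.*

*(iii) If $(f',g')=(f,g)$ and $\phi'$ accepts $x_5^+$, then $A'\ge A$.*

*(iv) If $(f',g')=(f,g)$ and $\phi'$ accepts $x_3$, then neither (I) nor (II) holds.*

*Proof.* The indicator of a half-line has no gaps or blocks. By Theorem 1, a formula with signature $(f,g,r)$ therefore

$$\text{accepts }\mathbf 1_{[e,\infty)}\iff f\ge e,\qquad\text{and accepts }\mathbf 1_{(-\infty,e]}\iff g\le e. \tag{2}$$

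We first check the labels. The filter $M_r$ fixes $x_1$. If $f\ge g$, then $W_{f,g}(x_1)=1$ because $x_1(f)=1$. If $f<g$, the window lies in $[f,f+B]$ by (1), so again $W_{f,g}(x_1)=1$. Next, $M_rx_3=\mathbf 1_{(-\infty,g]}$ by Lemma 2, and $M_rx_5^+$ is identically one. So all three signals are accepted. The other three are rejected by duality.

Acceptance is monotone in the signal. Since $x_1\le\mathbf 1_{[f,\infty)}$ and $x_3\le\mathbf 1_{(-\infty,g]}$, applying (2) to $\phi'$ gives the bounds on $f'$ and $g'$. If $B'>B$, then $M_{r'}x_1$ is identically zero, so $\phi'$ rejects $x_1$. This proves (i) and (ii).

For (iii), suppose that $A'<A$. Then $M_{r'}$ fixes $x_5^+$, whose gap is $[g,g+A-1]$. If $f\ge g$, then (1) for $\phi'$ gives $f-g\le A'\le A-1$, so the window lies inside the gap. If $f<g$, the window contains the zero at $g$. In both cases $\phi'$ rejects $x_5^+$.

For (iv), any signal that vanishes on $[g,\infty)$ has $W_{f,g}=0$. Now apply Lemma 2 with $e=g$. ∎

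We now prove Theorem 2. By Lemma 3, the five trajectories are correctly labeled. They have length $H+1$, so a hypothesis survives exactly when it agrees with all five labels. Let $\phi'$ survive.

*Suppose that $\phi'$ has the target's literal $\pi$.* Lemma 3(i), (ii) and their duals give

$$f'=f,\qquad g'=g,\qquad A'\le A,\qquad B'\le B.$$

If $r$ is empty, so is $r'$. Otherwise, by duality, assume that $r$ ends in $o$, so the fifth signal is $x_5^-$. The dual of Lemma 3(iii) gives $B'=B$. Since Lemma 3(iv) excludes (II), we also get $A'=A$.

If $r'\ne r$, consider the last position at which they differ. If $r$ has $o$ there, then (I) holds, contrary to Lemma 3(iv). If $r$ has $c$ there, the dual argument applies with $x_4$. Hence $r'=r$, and $\phi'$ is equivalent to $\phi^*$ by Theorem 1.

*Suppose that $\phi'$ has another literal $\pi'$.* By isolation, $\pi'$ is either constant on $\{s^+,s^-\}$ or equal to the complement of $\pi$ there. In the first case, $\phi'$ gives all five trajectories the same label, although both labels occur.

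In the second case, the value of $\phi'$ is a nonincreasing function of the signal of $\pi$. But the five signals include a negative one lying pointwise below a positive one, namely $x_5^-\le x_1$ or $x_2\le x_5^+$. So $\phi'$ is eliminated in both cases.

If $\pi$ is not isolated, the only additional survivors have a literal that agrees with $\pi$ on $s^+$ and $s^-$. Such a literal differs from $\pi$ on one of the other $|S|-2$ states. Adding the constant trajectories of length $H+1$ in these states eliminates them all. ∎

### Proof of Corollary 1

Equal literals and signatures give equivalent formulas, by Theorem 1. Different literals are distinguished by a constant trajectory. Different signatures over the same literal are distinguished by one of the five signals, as just shown.

For the count, suppose that $r$ has $j$ maximal runs of equal letters. Let $e_0=0$, and let $e_i$ be the height of the walk at the last record of the $i$-th run. The heights $e_1,\dots,e_j$ alternate in sign, and $|e_{i+1}|>|e_{i-1}|$. So the distances $d_i=|e_i-e_{i-1}|=|e_i|+|e_{i-1}|$ increase strictly. Their sum is at most $H$, and together with the first letter they determine $r$.

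Conversely, any positive integers $d_1<\dots<d_j$ with sum at most $H$ arise from an alternating formula with these time bounds. Up to a factor of two, the number of record words is thus the number of sets of positive integers with sum at most $H$. This number is at least $2^{\lfloor\sqrt H\rfloor}$. It is $2^{O(\sqrt H)}$ by the classical bound $2^{O(\sqrt n)}$ on the number of partitions of $n$. There are at most $(H+1)^2$ choices of $(f,g)$, which completes the count. ∎

### Proof of Theorem 3

Call a set of hypotheses, all different from $\phi^*$, *exclusive* if on each trajectory of length $H+1$ at most one of them disagrees with $\phi^*$.

**Lemma 4.** *Let $\sigma$ be global, and let all hypotheses have horizon at most $H$. If there is an exclusive set of $k$ hypotheses $\phi$ with $\sigma(\phi;\cdot)\le\sigma(\phi^*;\cdot)$, then $\mathrm{AN}(\phi^*;\Phi,\sigma)\ge k$.*

*Proof.* While one of these hypotheses survives, some minimizer of $\sigma$ in the version space differs from $\phi^*$. So all of them must be eliminated. A demonstration that eliminates two of them would still do so after being extended or cut to length $H+1$, which is impossible. ∎

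(a) The target has signature $(2,4,ooo)$. Put $y=\mathsf O_3x=M_{ooo}x$ and write $y_t=y(t)$. The target accepts exactly when $y_2y_3y_4=111$. Theorem 1 gives the following table.

| Rival | Signature | Disagrees with the target only if |
|---|---|---|
| $G_{\le1}F_{\le1}G_{\le3}\pi$ | $(1,4,ooo)$ | $y_2y_3y_4=111$ and $y_1=0$ |
| $G_{\le2}F_{\le2}G_{\le3}\pi$ | $(2,5,ooo)$ | $y_2y_3y_4=111$ and $y_5=0$ |
| $G_{\le1}F_{\le3}G_{\le3}\pi$ | $(3,4,ooo)$ | $y_2y_3y_4=011$ |
| $G_{\le0}F_{\le2}G_{\le3}\pi$ | $(2,3,ooo)$ | $y_2y_3y_4=110$ |
| $G_{\le2}F_{\le2}G_{\le2}\pi$ | $(2,4,oo)$ | $y_2y_3y_4=000$ |

In the last row, disagreement means that $\mathsf O_2x$ is one throughout $[2,4]$ while $\mathsf O_3x$ is not. Then $[2,4]$ is a block of $x$, and $\mathsf O_3$ erases all of it.

The first two conditions cannot hold together, because $y$ has no block of length three. Any other two conditions prescribe different values of $y_2y_3y_4$. So the five rivals are exclusive. All have horizon at most $7$, and Lemma 4 applies.

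(b) Let $k=\lfloor H/2\rfloor\ge1$. The formulas $G_{\le k}F_{\le k}\pi$ and $F_{\le k}G_{\le k}\pi$ have the distinct signatures $(k,k,c^k)$ and $(k,k,o^k)$. So some hypothesis with $f=g=k$ differs from the target and must be eliminated.

For a nested formula, the strong view pads the signal with zeros and the weak view pads it with ones. By (2) and monotonicity, a trajectory of length at most $k$ satisfies this hypothesis weakly but not strongly, and so cannot eliminate it. Some demonstration must therefore have length at least $k+1\ge(H+1)/2$. ∎

### Proof of Theorem 4

(a) Choose $s^+$ in the target's literal $\pi$ but in no smaller literal, and choose $s^-\notin\pi$. Use the trajectories given by $x_1$, $x_3$ and $x_5^+$. We show that every survivor $\phi'\ne\phi^*$ is ranked after $\phi^*$.

Smaller literals are false throughout these trajectories, so their formulas are eliminated. Formulas with larger literals are ranked later. We may thus assume that $\phi'$ has the literal $\pi$, and we go through the remaining criteria.

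- By Lemma 3(i) and (ii), $f'-g'\ge f-g$, with equality only if $(f',g')=(f,g)$.
- If $(f',g')=(f,g)$, Lemma 3(i) and (iii) give $B'\le B$ and $A'\ge A$.
- If these are equalities too, then $r'\ne r$. Lemma 3(iv) excludes (I), so $r$ has $c$ at the last position where the two words differ.

Hence $\phi^*$ is the unique most preferred survivor.

(b) Fix a literal and consider the 24 signatures with $f,g\in\{9,10\}$ and

$$r\in\{occo,\ occoc,\ occoo,\ ococ,\ ococc,\ ococo\}.$$

All of them occur within horizon $20$. Indeed, the walks that go straight from each record to the next and then return to $0$ have lengths $10,16,12,12,14,18$, respectively. Pad each to length $18$ with up-down pairs, and then append nothing, an up step, a down step, or both. These additions set no new record.

Let the target be a least preferred one among these 24 hypotheses, with signature $(f,g,r)$, and put $y=M_rx$. By Lemma 4, it suffices to find three exclusive rivals among the others.

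*Case 1: $r$ has five letters.* The four functions $W_{f,g}(y)$ are $y_9$, $y_{10}$, their maximum and their minimum. Switching $f$ between $9$ and $10$ changes the value only if $y_9y_{10}=01$. Switching $g$ changes it only if $y_9y_{10}=10$. Deleting the last letter of $r$ changes it only if the last step of $M_r$ alters time $9$ or $10$, and then $y_9=y_{10}$ by Lemma 1(ii). These three rivals are exclusive.

*Case 2: $r\in\{occo,ococ\}$.* Let $r^\circ$ be the other of these two words. Take the rivals with the same $f,g$ and the record words $ro$, $rc$ and $r^\circ$. The first can disagree with the target only when the target accepts, and the second only when it rejects. It remains to show that the third agrees with the target whenever one of the first two disagrees.

Suppose that the rival $ro$ disagrees. Then the target accepts, and $\mathsf O_3$ erases a block $I$ of $y$ that meets the window. By Lemma 1(iii), $I$ has length exactly three. So $y$ reads $01110$ on $I$ and its two neighbors.

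Put $z=M_{oc}x$. By Lemma 1(ii), a position that differs from a neighbor after a step was not changed by that step. Applying this to the last two steps of $M_r$ shows that $z$ reads $01{*}10$ on the same five positions, where $*$ is some bit. Since $z$ has no gap of length one, that bit is $1$.

The signal $M_{r^\circ}x$ is obtained from $z$ by $\mathsf C_2$ and $\mathsf O_2$ in some order, so it is one on $I$. If $W_{f,g}$ is a maximum, the rival $r^\circ$ accepts because $I$ meets the window. If it is a minimum, then $y$ is one on the whole window. The window then lies in $I$, and the rival $r^\circ$ again accepts.

If the rival $rc$ disagrees, the same argument applies with zeros and ones exchanged, because $z$ has no block of length one. ∎

### Proof of Theorem 5

(a) For $\{F,G,\neg\}$, apply Theorem 2. For $\{\neg,\wedge,\vee\}$, show all $|S|$ trajectories of length one.

For $\{F,\vee\}$, every formula is equivalent to a disjunction $\bigvee_\pi F_{\le\tau_\pi}\pi$, where we set $\tau_\pi=-1$ for absent predicates. Consider the trajectory of length $H+1$ in which $\pi$ holds only at time $t$ and no other predicate ever holds. It is accepted exactly when $t\le\tau_\pi$. The choices $t\in\{\tau_\pi,\tau_\pi+1\}\cap[0,H]$ determine $\tau_\pi$. So $2|\mathcal{AP}|\le|S|$ demonstrations suffice. The case $\{G,\wedge\}$ is dual.

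(b) Showing all trajectories of length $H+1$ gives the upper bound. For the lower bound, we may assume that $n=\lfloor H/12\rfloor\ge1$. Put $N=2^n$. We first prove

$$|\Phi_H(\Omega)|\ge2^N-1. \tag{3}$$

The set $\Omega$ contains a temporal operator and a binary connective. If it also contains $\neg$, it expresses $F$ and $\wedge$ without changing horizons. If not, it contains $\{F,\wedge\}$ or $\{G,\vee\}$, since it is neither $\{F,\vee\}$ nor $\{G,\wedge\}$. By duality, it suffices to prove (3) for $\{F,\wedge\}$.

Fix distinct $p,q\in\mathcal{AP}$. Encode a binary word as a trajectory by

$$0\mapsto\{p\}\{q\}\emptyset,\qquad1\mapsto\{q\}\{p\}\emptyset,$$

followed by empty states. For binary words $v$, define

$$\psi_{0v}=F_{\le11}\big(p\wedge F_{\le1}(q\wedge\psi_v)\big),\qquad\psi_{1v}=F_{\le11}\big(q\wedge F_{\le1}(p\wedge\psi_v)\big),$$

omitting the conjunct $\psi_v$ when $v$ is empty. For $|v|=n$, the formula $\psi_v$ has horizon $12n\le H$.

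In an encoded word, a $p$ followed within one step by a $q$ occurs only at the start of a code of $0$, and symmetrically for $1$. Hence the encoding of $z$ satisfies $\psi_v$ only if $v$ is a subsequence of $z$. Conversely, it satisfies $\psi_v$ if some embedding of $v$ starts within the first three letters of $z$ and advances by at most four letters at a time.

We now use words that miss exactly one subsequence of length $n$, known as nearly universal words [12]. For $u\in\{0,1\}^n$, write $\bar u_i=1-u_i$ and put

$$z_u=w_1\cdots w_{n-1}\bar u_n,\qquad w_i=\bar u_i\bar u_iu_i.$$

The greedy embedding of $u$ matches $u_i$ at the end of $w_i$ for each $i<n$, and then fails to match $u_n$. So $u$ is not a subsequence of $z_u$.

Let $v\in\{0,1\}^n$ first differ from $u$ at position $i$. Embed it as follows:

- for $j<i$, match $v_j$ at the end of $w_j$;
- match $v_i$ at the next letter of $z_u$, which is $\bar u_i$;
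- for $j>i$, match $v_j$ within the last two letters of $w_{j-1}$, which include both symbols.

This embedding meets the distance bounds above. So the encoding of $z_u$ satisfies $\psi_v$ exactly when $v\ne u$. For nonempty $U\subseteq\{0,1\}^n$, it therefore satisfies $\bigwedge_{v\in U}\psi_v$ exactly when $u\notin U$. These conjunctions are pairwise inequivalent, which proves (3).

Finally, fix $\sigma$, an initial hypothesis and a deterministic rule for breaking ties. The learner's hypothesis is then determined by the sequence of demonstrations. The effect of a demonstration depends only on its label and its first $H+1$ states, or all its states if it is shorter. Since $|S|\ge4$, the number of possibilities for one demonstration is at most

$$2\sum_{L=1}^{H+1}|S|^L<|S|^{H+2}.$$

Sequences of at most $k$ demonstrations thus reach at most $|S|^{k(H+2)}$ hypotheses. If every target can be taught with $k$ demonstrations, then (3) gives

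$$|S|^{k(H+2)}\ge2^N-1\ge2^{N-1}.$$

Since $\log_2|S|=|\mathcal{AP}|$, this is the stated lower bound. ∎
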